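# WHEN DOES MINIMIZING CVaR MINIMIZE VaR? A CLASSIFICATION FOR LINEAR PORTFOLIOS AT ALL HIGH CONFIDENCE LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For normal returns, minimizing Conditional Value-at-Risk (CVaR) also minimizes Value-at-Risk (VaR). We determine the risk functions for which this equivalence is possible. We consider linear portfolios of at least two risky instruments, with short sales and a riskless account allowed, and with a finite moment of some order greater than one. The equivalence is required for every vector of mean returns and every sufficiently high confidence level. The two measures are then multiples of one convex function of the positions. If returns are unbounded and have all moments, this function must be the square root of a quadratic form plus a linear term. In this case we also describe the distribution outside a bounded set; it need not be elliptical. If moments become infinite beyond order $p$, the function must be a one-sided $L_p$ norm. If returns are bounded, it must be either polyhedral, or real analytic with positively curved level surfaces. Every function on these lists occurs. The main step is a theorem on functions whose powers are very close to polynomials.

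## 1 Introduction

Uryasev and Rockafellar [16] reduced the minimization of CVaR to convex programming. One of their motives was that VaR is hard to optimize directly, and they argued that their method minimizes VaR as well. An upper bound need not have the same minimizers as the function it bounds, so this is a property of the return distribution. Proposition 4.1 of [16] establishes it for normal returns. It extends to elliptical returns [5], where a quadratic program already solves both problems. This leaves the question of where else the equivalence holds.

Earlier characterizations use the whole distribution. Chamberlain [3] found the distributions for which all expected utilities depend only on mean and variance. Eaton [4] studied random vectors whose linear combinations all have the same distribution up to scale; see also [9, 12]. There a finite variance immediately makes the scale a Euclidean norm. That argument is unavailable for VaR and CVaR, which are used only at high confidence levels. The center of the distribution, and with it the covariance matrix, is then left free. For the tail alone, Mainik and Rüschendorf [11] obtained asymptotic results under the assumption of multivariate regular variation.

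This paper treats exact equivalence at all sufficiently high levels, for unrestricted linear portfolios and all vectors of mean returns. We assume only a moment of some order greater than one. No density, symmetry, independence, or regularity of the tails is required. The answer is not monotone in the weight of the tails. Bounded returns and heavy-tailed returns both allow infinite-dimensional families of risk functions. Between them lie the unbounded distributions with all moments, a class that contains the lognormal model and finite mixtures of normals. In this class only a finite-dimensional family is possible: *whenever the equivalence holds, both problems reduce to a problem of mean–standard deviation form.*

The results also have a geometric reading, since VaR and CVaR describe the weighted floating bodies and Ulam floating bodies of [8]. For a uniform distribution on a convex body, a theorem of Schütt and Werner [14] allows only ellipsoids. We find that every positively curved analytic body carries a suitable nonuniform distribution. The use of polynomial moment conditions to force an ellipsoid is familiar in integral geometry, and the closest result known to us is Boman's [2]. His moment identities are exact. Ours hold only approximately, and we replace algebraic elimination by counting complex zeros.

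## 2 Approach

Let $\mathbf x\in\mathbb R^n$, $n\ge2$, be the positions in the risky instruments. A riskless account absorbs the budget. Write the excess returns as $\mathbf m-\mathbf y$, where $\mathbf m$ is their mean, so that the loss is $\mathbf x^T\mathbf y-\mathbf m^T\mathbf x$. Throughout, $\mathbb E\mathbf y=0$, the vector $\mathbf y$ is not concentrated on a hyperplane, and

$$p=\sup\{q:\ \mathbb E|\mathbf y|^q<\infty\}\in(1,\infty].$$

For $0<\beta<1$ put

$$\mathrm{VaR}_\beta(\mathbf x)=\min\{t:\ \mathbb P(\mathbf x^T\mathbf y\le t)\ge\beta\},\qquad 
\mathrm{CVaR}_\beta(\mathbf x)=\frac1{1-\beta}\int_\beta^1\mathrm{VaR}_u(\mathbf x)\,du. \tag{1}$$

The second expression is the value of the minimization formula of [16], also in the presence of atoms [1]. A *gauge* is a convex, positively homogeneous function on $\mathbb R^n$ which is positive away from zero. Each $\mathrm{CVaR}_\beta$ is a gauge. For $\mathbf m\ne0$ we compare two problems, with the required return normalized to one.

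**Problem 1**
$$\mathrm{VaR}_\beta(\mathbf x)\ \to\ \min\quad\text{subject to}\quad \mathbf m^T\mathbf x=1.$$

**Problem 2**
$$\mathrm{CVaR}_\beta(\mathbf x)\ \to\ \min\quad\text{subject to}\quad \mathbf m^T\mathbf x=1.$$

We call $\mathbf y$ *tail equivalent* if there is $\beta_0\in(0,1)$ such that, for all $\beta\in[\beta_0,1)$ and all $\mathbf m\neq0$, every solution of Problem 2 solves Problem 1.

We will see that both measures are then multiples of a single gauge $N$, called the *risk gauge* of $\mathbf y$. It is unique up to a positive factor. Table 1 lists exactly the risk gauges that occur.

| Returns | Possible risk gauges | Theorem |
|---|---|---|
| unbounded, $p=\infty$ | $\sqrt{\mathbf x^T\mathbf V\mathbf x}+\mathbf b^T\mathbf x$ | 3.2 |
| $1<p<\infty$ | $\big(\int(\mathbf x^T\mathbf u)_+^p\,d\sigma(\mathbf u)\big)^{1/p}$ | 3.4 |
| bounded | polyhedral, or analytic with positively curved level surfaces | 3.5 |

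Table 1: Risk gauges of tail equivalent vectors. Here $t_+=\max\{t,0\}$.

The first line is obtained as follows. When losses are unbounded, the center of the distribution contributes very little to high moments. Moments are polynomials in $\mathbf x$, so high powers of certain functions built from $N$ are extremely close to polynomials. These polynomials nearly obey the law of exponents. Rouché's theorem turns this into exact additivity of their numbers of zeros in a disc. The zeros must therefore gather at finitely many points, and this determines the form of $N$.

## 3 Key Formal Results

We use two classical facts.

**(B)** *Bernstein's inequality* [15]. A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $R^k$ inside the ellipse with foci $\pm1$ and sum of semiaxes $R$. On a cube it can be applied to one variable at a time.

**(H)** *Helgason's support theorem* [6, Chapter I, §2]. If a Schwartz function on $\mathbb R^n$ has zero integral over every hyperplane missing a compact convex set, then it vanishes outside that set.

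For a gauge $N$, let $K=\{\mathbf z:\ \mathbf x^T\mathbf z\le N(\mathbf x)\text{ for all }\mathbf x\}$ be the convex body with support function $N$. The letter $C$ denotes constants that may change from line to line.

**Theorem 3.1** *The following statements are equivalent.*

*(a) The vector $\mathbf y$ is tail equivalent.*

*(b) For some $\beta_0<1$ and every $\mathbf m\ne0$, the solution set of Problem 2 does not depend on $\beta\in[\beta_0,1)$.*

*(c) There are $\beta_0<1$, a gauge $N$, and positive functions $v,c$ such that*

$$\mathrm{VaR}_\beta=v(\beta)N,\qquad \mathrm{CVaR}_\beta=c(\beta)N,\qquad \beta_0\le\beta<1. \tag{2}$$

**Proof of Theorem 3.1.** Clearly (c) implies (a) and (b).

Let $G$ be a gauge and $W$ a positively homogeneous function. Suppose that on each hyperplane $\mathbf m^T\mathbf x=1$ every minimizer of $G$ minimizes $W$. We claim that $\rho=W/G$ is constant.

If $\mathbf x\ne0$ and $\boldsymbol\xi\in\partial G(\mathbf x)$, then $\boldsymbol\xi^T\mathbf x=G(\mathbf x)$, and $\mathbf x$ minimizes $G$ for $\mathbf m=\boldsymbol\xi/G(\mathbf x)$. By homogeneity,

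$$W(\mathbf z)\ge\rho(\mathbf x)\,\boldsymbol\xi^T\mathbf z\qquad\text{whenever }\boldsymbol\xi^T\mathbf z>0. \tag{3}$$

Divide a segment missing zero into $k$ equal parts by points $\mathbf x_0,\dots,\mathbf x_k$, and choose $\boldsymbol\xi_i\in\partial G(\mathbf x_i)$. The numbers $e_i=G(\mathbf x_{i+1})-\boldsymbol\xi_i^T\mathbf x_{i+1}$ satisfy

$$0\le e_i\le(\boldsymbol\xi_{i+1}-\boldsymbol\xi_i)^T(\mathbf x_{i+1}-\mathbf x_i).$$

The right sides telescope, so $\sum e_i=O(1/k)$. For large $k$, inequality (3) gives

$$\rho(\mathbf x_{i+1})\ge\rho(\mathbf x_i)\big(1-e_i/G(\mathbf x_{i+1})\big).$$

The last factors are positive and their product tends to one. Hence $\rho$ at the end of the segment is at least $\rho$ at its start. Reversing the segment gives equality, and the claim follows because $n\geq 2$.

Under (a), the claim shows that $\mathrm{VaR}_\beta/\mathrm{CVaR}_\beta$ does not depend on $\mathbf x$. By (1), neither does the derivative in $\beta$ of the locally absolutely continuous function $\log[(1-\beta)\mathrm{CVaR}_\beta(\mathbf x)]$. Thus $\mathrm{CVaR}_\beta$ is a multiple of $N=\mathrm{CVaR}_{\beta_0}$. Under (b), the claim gives this directly.

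Taking left derivatives in (1) yields (2) for $\beta>\beta_0$. The function $v$ is nondecreasing and $\int_\beta^1v>0$, so $v$ is positive after $\beta_0$ is increased. $\diamond$

We record two consequences. First, put $t_0=v(\beta_0)$, and let $F$ be the image under $v$ of Lebesgue measure on $\{\beta\in(\beta_0,1):v(\beta)>t_0\}$. By (2), for $\mathbf x\neq0$ and measurable $\varphi\ge0$,

$$\mathbb E\big[\varphi(\mathbf x^T\mathbf y);\ \mathbf x^T\mathbf y>t_0N(\mathbf x)\big]=\int\varphi(tN(\mathbf x))\,dF(t). \tag{4}$$

When the moments $M_j=\int t^j\,dF$ are finite, this gives

$$0\le\mathbb E(\mathbf x^T\mathbf y)_+^j-M_jN(\mathbf x)^j\le(t_0N(\mathbf x))^j. \tag{5}$$

Second, to realize a given gauge $N$ it suffices to find a finite measure $\mu$, with a moment of order greater than one, and a number $t_0>0$ such that

$$\mu\{\mathbf z:\ \mathbf x^T\mathbf z>tN(\mathbf x)\}=g(t)\quad(\mathbf x\ne0,\ t\ge t_0),\qquad g(t_0)>0. \tag{6}$$

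Indeed, multiply $\mu$ by a small constant. Spread the missing mass over a small ball inside $t_0K$, centered so that the total mean is zero. The resulting distribution satisfies (2).

**Theorem 3.2** *Let $\mathbf y$ be unbounded and have all moments.*

*(i) If $\mathbf y$ is tail equivalent, its risk gauge has the form*

$$N(\mathbf x)=\sqrt{\mathbf x^T\mathbf V\mathbf x}+\mathbf b^T\mathbf x,\qquad \mathbf V-\mathbf b\mathbf b^T\ \text{positive definite}. \tag{7}$$

*(ii) The vector $\mathbf y$ is tail equivalent if and only if its law agrees outside a bounded set with a tempered distribution $T$ whose Fourier transform is*

$$\widehat T(\boldsymbol\xi)=2\int e^{it\mathbf b^T\boldsymbol\xi}\cos\Big(t\sqrt{\boldsymbol\xi^T\mathbf V\boldsymbol\xi}\Big)\,dF(t). \tag{8}$$

*Here $\mathbf V,\mathbf b$ are as in (7), and $F$ is a finite measure on $(0,\infty)$ with all moments. If $\mathbf b=0$, the law is elliptically symmetric outside an ellipsoid.*

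*(iii) Every gauge (7) is the risk gauge of some unbounded vector with all moments.*

The proof rests on the following lemma.

**Lemma 3.3** *Let $f$ be positive and continuous on $[-1,1]$, and let $d$ be a positive integer. Suppose there are real polynomials $Q_j$ with*

$$\deg Q_j\le dj,\qquad \Big(\max_{[-1,1]}|Q_j-f^j|\Big)^{1/j}\to0.$$

*Then $f$ is a polynomial of degree at most $d$.*

**Proof of Lemma 3.3.** Fix $z_0\in\mathbb C$ and $0<r_1<r_2$. Let $J$ be large, and consider indices in $[J,3J]$.

*Step 1: choice of a circle.* Let $z_l$ be the zeros of $Q_j$, and put $\rho_l=|z_l-z_0|$. On the circle $|z-z_0|=r$,

$$\log\frac{|Q_j(0)|}{|Q_j(z)|}\le\sum_l\log^+\frac{\rho_l+|z_0|}{|r-\rho_l|}.$$

The integral of each summand over $r_1<r<r_2$ is bounded independently of $\rho_l$. Also, $|Q_j(0)|\ge f(0)^j/2$. Therefore

$$\int_{r_1}^{r_2}\ \max_{|z-z_0|=r}\log^+\frac1{|Q_j(z)|}\,dr\le CJ.$$

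Call $j$ *good* for $r$ if $|Q_j|\ge e^{-AJ}$ on that circle. Sum over $j$ and apply Markov's inequality. For a large constant $A$, independent of $J$, we obtain $r\in(r_1,r_2)$ for which fewer than $J/3$ indices are not good. Fix this $r$, and let $n_j$ count the zeros of $Q_j$ inside the circle.

*Step 2: $n_J$ is divisible by $J$.* Consider the polynomials

$$Q_iQ_j-Q_kQ_l\quad(i+j=k+l),\qquad\qquad Q_iQ_j-Q_{i+j},$$

with all indices in $[J,3J]$. They have degree $O(J)$ and are bounded on $[-1,1]$ by $\varepsilon_J^J$, where $\varepsilon_J\to0$. By (B), they are bounded on our circle by $(C\varepsilon_J)^J<e^{-2AJ}$. Rouché's theorem gives

$$n_i+n_j=n_k+n_l\ \text{ if $k,l$ are good},\qquad n_i+n_j=n_{i+j}\ \text{ if $i+j$ is good}. \tag{9}$$

For each $0\le l<J$ there is $i\in[J,2J]$ such that $i$, $i+l$, and $i+l+1$ are good, because fewer than $J$ values of $i$ are excluded. By the first relation in (9), $D(l)=n_{i+l}-n_i$ has the same value for all good pairs with difference $l$. The good triples give $D(l+1)=D(l)+D(1)$. Hence $D(J)=JD(1)$. The second relation in (9) gives $D(J)=n_J$. Thus $n_J/J$ is an integer.

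*Step 3: passage to the limit.* Let $\nu_J$ be the counting measure of the zeros of $Q_J$, divided by $J$. Its mass is at most $d$, so a subsequence converges vaguely to a measure $\nu$.

Steps 1 and 2 apply to any center and any interval of radii. Consequently every disc whose boundary is $\nu$-null has integer measure. Each point of the support of $\nu$ is therefore an atom of positive integer mass. So $\nu$ counts the zeros of a monic polynomial $P$ of degree at most $d$. This polynomial is real, since $\nu$ is invariant under conjugation.

Let $\psi$ be continuous on $[-1,1]$ with zero integral. The function $\Psi(z)=\int\psi(s)\log|s-z|\,ds$ is continuous and vanishes at infinity. Since $J^{-1}\log|Q_J|\to\log f$ uniformly on $[-1,1]$,

$$\int\psi\log f\,ds=\lim\int\Psi\,d\nu_J=\int\Psi\,d\nu=\int\psi\log|P|\,ds.$$

Hence $f$ is a constant multiple of $|P|$. As $f>0$, the sign of $P$ is constant on $[-1,1]$. $\diamond$

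**Proof of Theorem 3.2.** (i) Since $\mathbf y$ is unbounded, so is the support of $F$. Hence $M_j^{1/j}\to\infty$. Parametrize a segment missing zero by $s\in[-1,1]$, and on it put

$$u=N(\mathbf x),\qquad w=-N(-\mathbf x),\qquad P_j=\mathbb E(\mathbf x^T\mathbf y)^j/M_j.$$

Then $P_j$ is a polynomial in $s$ of degree at most $j$. Applying (5) to $\mathbf x$ and $-\mathbf x$, we get

$$|P_j-u^j-w^j|\le C^j/M_j. \tag{10}$$

Choose $a>0$ such that $h=u+w+a$ is positive on the segment. For a fixed integer $k\ge0$, let $f_k=-uw\,h^k$, which is positive. Its $j$th power is a symmetric polynomial in $u,w$. The monomials $u^iw^l$ that appear satisfy $i,l\ge j$ and $i+l\le(k+2)j$. The absolute values of their coefficients sum to at most $(2+a)^{kj}$.

By symmetry, each monomial may be replaced by $(u^iw^l+u^lw^i)/2$. By (10), this is approximated by

$$(P_iP_l-P_{i+l})/2$$

with an error whose $j$th root tends to zero, uniformly in $i,l$. Lemma 3.3 now shows that $f_k$ is a polynomial in $s$ of degree at most $k+2$.

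In particular $\deg f_0\le2$, and $h=f_1/f_0$ is rational. Since $f_0h^3=f_3$ is a polynomial, $h$ has no poles. Since $\deg f_3\le5$, we have $\deg h\le1$.

Thus $N(\mathbf x)-N(-\mathbf x)$ and $N(\mathbf x)N(-\mathbf x)$ are polynomials of degrees at most one and two on every line missing zero. By continuity this holds on all lines, so they are polynomials on $\mathbb R^n$. By homogeneity,

$$N(\mathbf x)-N(-\mathbf x)=2\mathbf b^T\mathbf x,\qquad N(\mathbf x)N(-\mathbf x)=\mathbf x^T\mathbf W\mathbf x, \tag{11}$$

with $\mathbf W$ positive definite. Solving for $N(\mathbf x)$ gives (7) with $\mathbf V=\mathbf W+\mathbf b\mathbf b^T$.

(ii) Restrict (8) to the line through $\mathbf x$. This shows that the marginal of $T$ under $\mathbf z\mapsto\mathbf x^T\mathbf z$ is the sum of the images of $F$ under $t\mapsto tN(\mathbf x)$ and $t\mapsto-tN(-\mathbf x)$. Let $L$ be the law of $\mathbf y$. If $L-T$ has compact support, then $L$ satisfies (6) for a large $t_0$, and (2) follows.

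Conversely, suppose $\mathbf y$ is tail equivalent, and take $F$ from (4). The marginal of $L-T$ is then supported in $[-t_0N(-\mathbf x),\,t_0N(\mathbf x)]$. The Fourier transforms of $L$ and $T$ have bounded derivatives of all orders. Hence $(L-T)*\varphi$ is a Schwartz function for every smooth $\varphi$ supported in the ball of radius $\varepsilon$. By (H), it vanishes outside the $\varepsilon$-neighborhood of the ellipsoid $t_0K$. Letting $\varphi$ tend to the unit mass at zero gives $L=T$ outside $t_0K$. If $\mathbf b=0$, then $T$ is invariant under all linear maps preserving $K$.

(iii) We modify the asymmetric Laplace distribution [10]. Put $\mathbf W=\mathbf V-\mathbf b\mathbf b^T$. Let $h_0$ be the density of $2S\mathbf b+\sqrt{2S}\,\mathbf W^{1/2}\mathbf g$, where $S$ is standard exponential and $\mathbf g$ is an independent standard normal vector. By (11), its characteristic function is

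$$\frac1{1-2i\mathbf b^T\boldsymbol\xi+\boldsymbol\xi^T\mathbf W\boldsymbol\xi}=\frac1{(1-iN(\boldsymbol\xi))(1+iN(-\boldsymbol\xi))}.$$

Each marginal is therefore a difference of independent exponential variables, and for $t>0$,

$$\int_{\mathbf x^T\mathbf z>t}h_0\,d\mathbf z=\frac{N(\mathbf x)}{N(\mathbf x)+N(-\mathbf x)}\,e^{-t/N(\mathbf x)}.$$

Put $h_1=h_0+\mathbf b^T\nabla h_0$. Replacing $h_0$ by $h_1$ applies $1+(\mathbf b^T\mathbf x)\partial_t$ to the right side. Using (11) again,

$$\int_{\mathbf x^T\mathbf z>t}h_1\,d\mathbf z=\tfrac12e^{-t/N(\mathbf x)}. \tag{12}$$

It remains to check positivity. Put $r^2=\mathbf z^T\mathbf W^{-1}\mathbf z$, $B^2=\mathbf b^T\mathbf W^{-1}\mathbf b$, $\kappa^2=1+B^2$, and $\ell=n/2-1$. The density $h_0$ is proportional to $\exp(\mathbf b^T\mathbf W^{-1}\mathbf z)\,r^{-\ell}\mathcal K_\ell(\kappa r)$, where $\mathcal K_\ell$ is the modified Bessel function of the second kind. Differentiation and the Cauchy–Schwarz inequality give

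$$\frac{h_1}{h_0}\ \ge\ \kappa\Big(\kappa-B\,\frac{\mathcal K_{\ell+1}(\kappa r)}{\mathcal K_\ell(\kappa r)}\Big). \tag{13}$$

The Bessel ratio tends to one as $r\to\infty$, and $\kappa>B$. So $h_1$ is positive outside $t_0K$ for large $t_0$. Its restriction to that region has all moments and satisfies (6). $\diamond$

The next theorem treats heavy tails. Its construction is the standard Pareto model behind [11]. The necessity statement does not assume regular variation.

**Theorem 3.4** *Let $1<p<\infty$. A gauge $N$ is the risk gauge of a tail equivalent vector with moment exponent $p$ if and only if*

$$N(\mathbf x)^p=\int(\mathbf x^T\mathbf u)_+^p\,d\sigma(\mathbf u) \tag{14}$$

*for a finite nonnegative measure $\sigma$ on the unit sphere.*

**Proof of Theorem 3.4.** Given (14), let $\mu$ be the image of $d\sigma(\mathbf u)\,p\,r^{-p-1}dr$, $r>1$, under $(\mathbf u,r)\mapsto r\mathbf u$. It has moment exponent $p$. For $t\ge|\mathbf x|$ we have $\mu\{\mathbf x^T\mathbf z>t\}=(N(\mathbf x)/t)^p$, which gives (6).

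For the converse, the right sides of (14) form a convex cone of continuous functions on the sphere. The cone is closed: the mass of $\sigma$ is proportional to the integral of the function, so weak compactness applies. If $N^p$ lies outside the cone, separation gives a signed measure $\tau$ on the sphere and $c>0$ such that

$$\int(\mathbf x^T\mathbf u)_+^p\,d\tau(\mathbf x)\ge2c\quad(|\mathbf u|=1),\qquad \int N^p\,d\tau<0.$$

Strict positivity in the first inequality is obtained by adding a small multiple of surface measure.

For $R\ge1$ put $\varphi_R(t)=\min\{t_+^{p+\varepsilon},\,R\,t_+^{p-\varepsilon}\}$. For $r>0$, the ratio $\varphi_R(rs)/\varphi_R(r)$ lies between $s_+^{p-\varepsilon}$ and $s_+^{p+\varepsilon}$. As $\varepsilon\to0$ it tends to $s_+^p$, uniformly in $r$, $R$, and bounded $s$. For a fixed small $\varepsilon$ and all $R$, it follows that

$$\int\varphi_R(\mathbf x^T\mathbf z)\,d\tau(\mathbf x)\ge c\,\varphi_R(|\mathbf z|),\qquad \int\varphi_R(tN(\mathbf x))\,d\tau(\mathbf x)\le0.$$

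By (4), the finite quantities $\mathbb E\varphi_R(\mathbf x^T\mathbf y)$ and $\int\varphi_R(tN(\mathbf x))\,dF(t)$ differ by at most $(t_0N(\mathbf x))^{p+\varepsilon}$. Integration against $\tau$ bounds $\mathbb E\varphi_R(|\mathbf y|)$ independently of $R$. Letting $R\to\infty$ gives $\mathbb E|\mathbf y|^{p+\varepsilon}<\infty$, a contradiction. $\diamond$

**Theorem 3.5** *A gauge $N$ is the risk gauge of a bounded tail equivalent vector if and only if one of the following holds:*

*(a) $N$ is polyhedral;*

*(b) away from zero, $N$ is real analytic and its Hessian has rank $n-1$.*

**Proof of Theorem 3.5.** *Necessity.* Normalize so that $\sup v=1$. Then $K$ is the convex hull of the support of $\mathbf y$.

If $v$ is constant on $[\beta_0,1)$, each supporting hyperplane of $K$ has probability at least $1-\beta_0$. Each exposed point is then an atom of at least that mass, so there are finitely many. By Straszewicz's theorem [13, Theorem 18.6], $K$ is a polytope, and (a) holds.

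Otherwise $t_0<1$ and $M_j^{1/j}\to1$. We prove (b) in two steps.

*Step 1: analyticity.* Fix $\mathbf x_0$ with $N(\mathbf x_0)=1$, and fix $\theta\in(t_0,1)$. On a small cube $U$ centered at $\mathbf x_0$ we have $t_0N\le\theta$ and $|\mathbf x^T\mathbf y|\le R$, for some $R\ge1$.

Let $\chi_j$ be the Bernstein polynomial of degree $Aj$, on $[-R,R]$, of the indicator of $[\theta/2,R]$. On that interval $0\le\chi_j\le1$. For a large integer $A$, Hoeffding's inequality places $\chi_j$ within $(\theta/R)^j$ of zero on $[-R,0]$, and within the same distance of one on $[\theta,R]$. Hence $|t^j\chi_j(t)-t_+^j|\le\theta^j$ on $[-R,R]$. By (5), the polynomials

$$q_j(\mathbf x)=\mathbb E\big[(\mathbf x^T\mathbf y)^j\chi_j(\mathbf x^T\mathbf y)\big]/M_j$$

have degree $O(j)$ and satisfy $|q_j-N^j|\le e^{-cj}$ on $U$, for some $c>0$ and all large $j$.

Write $N=N^J\cdot N^{1-J}$, and expand the second factor in powers of $N-1$. For any $\varepsilon\in(0,1)$, the $l$th coefficient is at most $\varepsilon^{-l}(1-\varepsilon)^{-J}$ in absolute value. Keep the terms with $l\le\varepsilon J$, and write their sum as $\sum_{i\le\varepsilon J}c_iN^i$. For a small fixed $\varepsilon$ and large $J$,

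$$\sum|c_i|\le2(1-\varepsilon)^{-J}(2/\varepsilon)^{\varepsilon J}\le e^{cJ/2}.$$

Now shrink $U$ so that $|N-1|\le\delta$ on it. For small $\delta$, the discarded terms multiplied by $N^J$ total at most

$$2(1+\delta)^J(1-\varepsilon)^{-J}(\delta/\varepsilon)^{\varepsilon J}\le e^{-J}.$$

Thus the polynomials $\sum c_iq_{J+i}$, of degree $O(J)$, converge to $N$ geometrically on $U$. Applying (B) to their consecutive differences shows that they converge uniformly in a complex neighborhood of $U$. So $N$ is analytic near $\mathbf x_0$.

*Step 2: rank of the Hessian.* Its kernel at $\mathbf x_0$ contains $\mathbf x_0$. Suppose it also contains a vector $\mathbf e$ not parallel to $\mathbf x_0$. Subtracting a multiple of $\mathbf x_0$, we may assume $\nabla N(\mathbf x_0)^T\mathbf e=0$. Apply (4) with $\varphi(t)=(t-\theta)_+^3$ and $\mathbf x=\mathbf x_0+s\mathbf e$, and differentiate twice at $s=0$. This gives

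$$\mathbb E\big[(\mathbf x_0^T\mathbf y-\theta)_+(\mathbf e^T\mathbf y)^2\big]=0.$$

So $\mathbf e^T\mathbf y=0$ almost surely on $\{\mathbf x_0^T\mathbf y>\theta\}$. As $N(\mathbf x)$ is the essential supremum of $\mathbf x^T\mathbf y$, we get $N(\mathbf x_0+s\mathbf e)=1$ for small $s$. By analyticity this holds on the whole line, which is impossible for a gauge.

*Sufficiency.* In case (a), place small atoms at the vertices of $K$, and put the remaining mass at an interior point that makes the mean zero. Then $\mathrm{VaR}_\beta=\mathrm{CVaR}_\beta=N$ for $\beta$ near one.

In case (b), we construct a density by a convergent series. Fourier analysis identifies its marginals up to a smooth error, and analyticity removes the error.

*Step 3: the density.* Let $\varrho$ be the Minkowski functional of $K$, and put $\gamma=(n-1)/2$. The surfaces $S_N=\{N=1\}$ and $\partial K$ are analytic and positively curved, and $\varrho$ is analytic away from zero. Define a measure $\omega$ on $S_N$ by the polar formula $d\boldsymbol\xi=\lambda^{n-1}d\lambda\,d\omega(\boldsymbol\eta)$, where $\boldsymbol\xi=\lambda\boldsymbol\eta$.

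For $\mathbf z\ne0$, the function $\boldsymbol\eta^T\mathbf z$ has exactly two critical points on $S_N$. Both are nondegenerate, and the critical values are $\varrho(\mathbf z)$ and $-\varrho(-\mathbf z)$. Near the maximum, the analytic Morse lemma writes $s=\varrho(\mathbf z)-\boldsymbol\eta^T\mathbf z$ as a sum of squares of coordinates. Expand the Jacobian and integrate over spheres. For small $s>0$, the density of $s$ under $\omega$ becomes

$$\sum_{k\ge0}a_k(\mathbf z)\frac{s^{k+\gamma-1}}{\Gamma(k+\gamma)},\qquad a_0>0.$$

By compactness and Cauchy's estimates, the $a_k$ are holomorphic in a fixed complex neighborhood of $\partial K$, where $|a_k|\le C^{k+1}k!$. Define

$$h(\mathbf z)=\zeta(\varrho(\mathbf z))\sum_{k\ge0}(-1)^ka_k(\mathbf z)\frac{(1-\varrho(\mathbf z))_+^{n+k}}{(n+k)!}. \tag{15}$$

Here $\zeta\ge0$ is a smooth cutoff equal to one near $1$. If its support is small enough, the series converges and $h\ge0$. Near $\partial K$, the function $h$ is $(1-\varrho)_+^n$ times a positive analytic function.

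*Step 4: its singularities.* Let $\chi$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. With principal branches of powers, put

$$H(\boldsymbol\xi)=\chi(N(\boldsymbol\xi))\,(iN(\boldsymbol\xi))^{-n-1-\gamma}e^{iN(\boldsymbol\xi)},\qquad 
\tilde h(\mathbf z)=\frac1\pi\,\mathrm{Re}\int H(\boldsymbol\xi)e^{-i\boldsymbol\xi^T\mathbf z}\,d\boldsymbol\xi.$$

We claim that $h-\tilde h$ is a Schwartz function. The gradient of the phase is $\nabla N(\boldsymbol\xi)-\mathbf z$, and $\nabla N$ takes its values in $\partial K$. Repeated integration by parts therefore shows that $\tilde h$ is smooth off $\partial K$, and that it decreases rapidly at infinity with all derivatives.

Near $\partial K$ use polar coordinates:

$$\tilde h(\mathbf z)=\frac1\pi\,\mathrm{Re}\int_0^\infty\chi(\lambda)(i\lambda)^{-n-1}(-i\lambda)^\gamma e^{i\lambda}\int_{S_N}e^{-i\lambda\boldsymbol\eta^T\mathbf z}\,d\omega(\boldsymbol\eta)\,d\lambda.$$

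By stationary phase [7, §7.7], the maximum point contributes to the inner integral the asymptotic series

$$e^{-i\lambda\varrho(\mathbf z)}\sum_k a_k(\mathbf z)(-i\lambda)^{-k-\gamma},$$

which may be differentiated in $\mathbf z$. The minimum point leads to the phase $\lambda(1+\varrho(-\mathbf z))$, so it contributes a smooth function to $\tilde h$. Finally,

$$\frac1\pi\,\mathrm{Re}\int_0^\infty\chi(\lambda)(i\lambda)^{-l-1}e^{i\lambda s}\,d\lambda-\frac{s_+^l}{\Gamma(l+1)}\quad\text{is smooth in $s$ for every }l>0. \tag{16}$$

Taking $l=n+k$ and $s=1-\varrho(\mathbf z)$ reproduces the terms of (15). The remainders have arbitrarily many continuous derivatives when enough terms are kept. This proves the claim.

*Step 5: its marginals.* Fix $\mathbf x\in S_N$, and let $h_{\mathbf x}(t)$ be the density of $\mathbf x^T\mathbf z$ under $h$. The Fourier transform of $\tilde h$ is $(2\pi)^{n-1}\big(H(\boldsymbol\xi)+\overline{H(-\boldsymbol\xi)}\big)$. Restrict it to the line through $\mathbf x$ and use (16) with $l=n+\gamma$. The terms involving $N(-\mathbf x)$ are singular only at $t=-N(-\mathbf x)$. Hence

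$$h_{\mathbf x}(t)-(2\pi)^{n-1}\frac{(1-t)_+^{n+\gamma}}{\Gamma(n+\gamma+1)} \tag{17}$$

is smooth near $t=1$. It vanishes for $t>1$, so it vanishes to infinite order at $t=1$.

On the hyperplane $\mathbf x^T\mathbf w=1$, the function $\varrho$ has a nondegenerate minimum equal to one. Choose analytic coordinates $\mathbf u\in\mathbb R^{n-1}$ there with $\varrho(\mathbf w)=1+|\mathbf u|^2$. Substituting $\mathbf z=t\mathbf w$ in (15) gives, for $t$ near one,

$$h_{\mathbf x}(t)=\int(1-t-t|\mathbf u|^2)_+^n\,E(t,\mathbf u)\,d\mathbf u,$$

where $E$ is analytic. Rescale $\mathbf u$ by $\sqrt{(1-t)/t}$. Terms of odd degree integrate to zero, so $h_{\mathbf x}(t)$ is $(1-t)_+^{n+\gamma}$ times a convergent power series in $1-t$. By compactness of $S_N$, this representation holds on an interval $[t_0,1]$ independent of $\mathbf x$.

Since (17) vanishes to infinite order, it vanishes on that interval. Thus $h$ satisfies (6). $\diamond$

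## 4 Application Examples

### 4.1 A Converse for Long-Only Portfolios

The portfolio example of [16] excludes short sales. Lemma 3.3 needs only a segment of portfolios, so for symmetric returns it also applies under this restriction. The riskless account is still available.

**Proposition 4.1** *Suppose that $\mathbf y$ and $-\mathbf y$ have the same law, that $\mathbb Ee^{\varepsilon|\mathbf y|}<\infty$ for some $\varepsilon>0$, and that $\mathbf x^T\mathbf y$ is unbounded for every $\mathbf x\ne0$. Add the constraint $\mathbf x\ge0$ to Problems 1 and 2. Assume that every solution of Problem 2 solves Problem 1, for all $\mathbf m$ and all $\beta\in[\beta_0,1)$.*

*Then $\mathbf y$ is tail equivalent and is elliptically symmetric outside an ellipsoid. If $\mathbf y$ also has a real analytic density on $\mathbb R^n$, then it is elliptical, and for $\beta>1/2$ both problems are equivalent to minimizing variance.*

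**Proof.** The proof of Theorem 3.1 applies to segments in the open positive orthant, and gives (4) and (5) there. By symmetry, $\mathbb E(\mathbf x^T\mathbf y)^{2j}/(2M_{2j})$ approximates $N^{2j}$ as required in Lemma 3.3, with $f=N^2$ and $d=2$. Hence $N^2$ agrees on the orthant with a quadratic form $\mathbf x^T\mathbf V\mathbf x$. The polynomials

$$\mathbb E(\mathbf x^T\mathbf y)^{2j}-2M_{2j}(\mathbf x^T\mathbf V\mathbf x)^j \tag{18}$$

are bounded by $C^j$ on a cube in the orthant. By (B), the same holds on the unit sphere with a larger $C$. If $\mathbf x^T\mathbf V\mathbf x\le0$ for a unit vector $\mathbf x$, then odd values of $j$ show that $\mathbf x^T\mathbf y$ is bounded. So $\mathbf V$ is positive definite.

For a unit vector $\mathbf x$, subtract from the law of $\mathbf x^T\mathbf y$ the two images of $F$ under $t\mapsto\pm t\sqrt{\mathbf x^T\mathbf V\mathbf x}$. The resulting symmetric signed measure has an exponential moment, and its even moments are (18). Its Fourier transform is therefore entire, of exponential type bounded uniformly in $\mathbf x$, and bounded on the real line. By the Paley–Wiener theorem, the measure is supported in an interval independent of $\mathbf x$.

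This gives (6) for all portfolios, and Theorem 3.2 applies with $\mathbf b=0$. An analytic density which is elliptically symmetric outside an ellipsoid has that symmetry everywhere. For $\beta>1/2$, VaR and CVaR are then positive multiples of the standard deviation. $\diamond$

### 4.2 Non-Elliptical Models at the Usual Confidence Levels

*Skewed exponential tails.* Fix a positive definite $\mathbf V$ and $\beta_0>1/2$, and put $t_0=-\log(2(1-\beta_0))$. For sufficiently small $\mathbf b\ne0$, inequality (13) makes $h_1$ positive outside $t_0K$. As $\mathbf b\to0$, its mass in this region tends to a number less than one, and its first moment tends to zero. It can therefore be completed inside $t_0K$ to a centered probability law without rescaling. By (12), for $\beta>\beta_0$,

$$\mathrm{VaR}_\beta(\mathbf x)=N(\mathbf x)\log\frac1{2(1-\beta)},\qquad \mathrm{CVaR}_\beta(\mathbf x)=\mathrm{VaR}_\beta(\mathbf x)+N(\mathbf x),$$

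with $N$ given by (7). The two problems are equivalent, although a portfolio and its opposite generally have different exponential rates.

*Power tails.* Consider three instruments. Let $\mathbf y=R\mathbf u$, where $\mathbf u$ is uniform on the six signed coordinate vectors, and $R$ is independent with $\mathbb P(R>r)=r^{-4}$ for $r\ge1$. For $\beta>5/6$,

$$\mathrm{VaR}_\beta(\mathbf x)=\Big(\frac{x_1^4+x_2^4+x_3^4}{6(1-\beta)}\Big)^{1/4},\qquad \mathrm{CVaR}_\beta(\mathbf x)=\tfrac43\,\mathrm{VaR}_\beta(\mathbf x).$$

Both problems give positions proportional to $m_i^{1/3}$. The covariance matrix is a multiple of the identity, so minimum variance gives positions proportional to $m_i$. Here minimizing CVaR finds the minimum VaR portfolio, while minimizing variance generally does not.

## 5 Concluding Remarks

We have classified the risk functions for which minimizing CVaR minimizes VaR, for unrestricted linear portfolios, all mean vectors, and all sufficiently high levels. For unbounded returns with all moments, the risk function of the normal model can be modified only by a linear skewness term. Any other risk function requires bounded returns or an infinite moment, and Theorems 3.4 and 3.5 say exactly which ones are then available.

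The results concern exact equivalence. They do not estimate how much VaR is lost by using the minimum CVaR portfolio in other models. They also leave out equivalence at finitely many levels, the borderline exponent $p=1$, and fully invested portfolios without a riskless account. In the last case the homogeneity used in Theorem 3.1 is lost, and a tail version of Chamberlain's theorem [3] would be the natural goal.
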